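# A SHORT PROOF OF MAIRE'S THEOREM ON ITERATED CONTROL VARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Maire's theorem on the iterative Monte Carlo computation of an $L^2$ approximation, for an orthonormal basis of bounded functions and polynomially decreasing coefficients. The proof uses the variance of a sample mean, Pythagoras' theorem and one induction. It gives explicit constants and removes both hypotheses on the sample size. A separate argument recovers Maire's own geometric rate whenever this rate is smaller than one. An example shows that his constants can fail when the rate equals one, so that the original proof has a gap.

**Keywords:** Monte Carlo integration, Control variates, Orthonormal expansions, Iterative method.

## Introduction

The error of a Monte Carlo quadrature is proportional to the standard deviation of the integrand. It can therefore be reduced by subtracting a good approximation of the integrand, and this approximation can itself be computed from random samples. Maire [4] repeats this operation on the first $p$ terms of an orthonormal expansion. His main result [4, theorem 2.1] concerns bounded basis functions and coefficients which are $O(k^{-L})$ with $L>1$. Under two conditions on the sample size, it states that the estimates are unbiased and bounds their variance by a truncation term plus a term which is geometric in the number of steps.

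In the first part, we recall earlier work and bound the error of the algorithm for any square integrable function. We condition on the previous steps, as Wasilkowski-Woźniakowski [6] and Krieg [3] do for a related algorithm. Each step then becomes a crude Monte Carlo integration, and only one number has to be followed from step to step.

In the second part, we deduce Maire's theorem for every sample size. **The whole proof consists of lemma 1.1 and sections 3.1 and 3.2**, and it uses no result from the references. The other sections are complements. They examine the particular constants built in the original proof, show that one step of that proof is incorrect, and apply the theorem to the usual bases.

## 1. A general study of the algorithm

### 1.1. Earlier work.

1.1.1. *The original proof.* In [4], each estimate is split into an iteration term and a cut-off term. The iteration terms involve $p^2$ random coefficients, whose variances are bounded by expanding products of four sample means. The cut-off term needs another expansion and another induction. The application to the Fourier basis then requires counting the non zero integrals of products of four trigonometric functions. Our proof of the theorem needs none of these steps. Gobet-Maire [1] later proved geometric convergence for a similar method applied to functionals of Markov processes.

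1.1.2. *Randomized approximation.* The closest argument known to us concerns the algorithm of Wasilkowski-Woźniakowski [6], which corrects the residual with points drawn from the density $\frac1p\sum_{k\le p}e_k^2$. Its mean square error satisfies a one-step inequality, see Novak-Woźniakowski [5, theorem 22.14] and Krieg [3, lemma 1]. Gruhlke-Nouy-Trunschke [2] study such corrections as a stochastic gradient descent, for general sampling densities.

Lemma 1.1 below is the computation behind that inequality, with the sampling weights removed, and we claim no novelty for it. Our observation is that, when it is kept coefficient by coefficient, it replaces the whole analysis of [4]. We close it by an induction which needs no contraction condition and no schedule of sample sizes.

### 1.2. The algorithm.

Let $(D,\nu)$ be a probability space. The case treated in [4, theorem 2.1] is the unit cube with Lebesgue measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and the norm of the real space $L^2(\nu)$, and
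$$\sigma^2(h)=\int_D h^2\,d\nu-\Big(\int_D h\,d\nu\Big)^2 .$$
Let $(e_k)_{k\ge1}$ be an orthonormal basis of bounded functions. For $f\in L^2(\nu)$ and $p\ge1$, we put
$$a_k=\langle f,e_k\rangle,\qquad r=f-\sum_{k=1}^p a_ke_k,\qquad \gamma=\gamma(p)=\max_{1\le k\le p}\ \sup_{x\in D}e_k^2(x).$$

The algorithm uses $N\ge1$ points at each step. All the points $X_i^{(M)}$ are independent with law $\nu$. Starting from $a_k^{(0)}=0$ and $f^{(0)}=0$, it computes, for $M\ge1$ and $1\le k\le p$,
$$a_k^{(M)}=a_k^{(M-1)}+\frac1N\sum_{i=1}^N\big(f-f^{(M-1)}\big)(X_i^{(M)})\,e_k(X_i^{(M)}),\qquad f^{(M)}=\sum_{k=1}^p a_k^{(M)}e_k .$$
We denote the mean square error by $u_M=E\|f-f^{(M)}\|^2$.

### 1.3. Error estimates.

1.3.1. *Study of one step.*

**Lemma 1.1.** *For $M\ge1$ and $1\le k\le p$, we have $E(a_k^{(M)})=a_k$,*
$$\operatorname{Var}(a_k^{(M)})=\frac1N\,E\,\sigma^2\big((f-f^{(M-1)})e_k\big)\le\frac{\gamma}{N}\,u_{M-1},\tag{1}$$
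*and*
$$u_M=\|r\|^2+\sum_{k=1}^p\operatorname{Var}(a_k^{(M)}).\tag{2}$$

*Proof.* Put $g=f-f^{(M-1)}$. As $\langle g,e_k\rangle=a_k-a_k^{(M-1)}$, we have
$$a_k^{(M)}-a_k=\frac1N\sum_{i=1}^N(ge_k)(X_i^{(M)})-\int_D ge_k\,d\nu .$$
Given the first $M-1$ steps, $g$ is fixed and the right-hand side is the error of a sample mean. It has mean zero and variance $\sigma^2(ge_k)/N\le\gamma\|g\|^2/N$. Taking expectations gives the unbiasedness and (1). Pythagoras' theorem applied to $f-f^{(M)}=r+\sum_{k\le p}(a_k-a_k^{(M)})e_k$ gives (2). All these second moments are finite, step after step, because $u_0=\|f\|^2$ is finite. □

1.3.2. *Study of $M$ steps.* The next bound holds with no assumption on $N$ or on the decay of the $a_k$.

**Theorem 1.2.** *Let $\theta=2p\gamma/N$ and $B_M=\max(\|r\|^2,\ \theta^M\|f\|^2)$. For $M\ge1$ and $1\le k\le p$,*
$$u_M\le 2B_M\qquad\text{and}\qquad \operatorname{Var}(a_k^{(M)})\le\frac{2\gamma}{N}\,B_{M-1}.$$

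*Proof.* See section 3.1. □

## 2. The case of polynomially decreasing coefficients

### 2.1. Maire's theorem.

The hypotheses of [4, theorem 2.1] are the following:

(i) $p<N$;

(ii) $|a_k|\le C_1k^{-L}$ for all $k\ge1$, where $C_1>0$ and $L>1$;

(iii) $\tau\le N/4$, where
$$\tau=\tau(p)=\max\Big(\max_{k\le p}\int_D(1-e_k^2)^2d\nu,\ \max_{j,k\le p,\ j\ne k}\int_D e_j^2e_k^2\,d\nu\Big).$$

We obtain its three conclusions from (ii) alone.

**Theorem 2.1.** *In the setting of section 1.2, assume (ii). For all $p,N,M\ge1$ and $1\le k\le p$, we have $E(a_k^{(M)})=a_k$,*
$$\operatorname{Var}(a_k^{(M)})\le2\Big(\frac{\mu(p)}{p^{2L-1}}+\mu_1\frac{K(p)^{M-1}}{N^M}C(p)^M\Big)\tag{3}$$
*and*
$$E\int_D(f-f^{(M)})^2d\nu\le2p\Big(\frac{\mu(p)}{p^{2L-1}}+\mu_1\frac{K(p)^{M-1}}{N^M}C(p)^M\Big)+\frac{\mu_2}{p^{2L-1}},\tag{4}$$
*with the constants*
$$K(p)=p,\qquad C(p)=2\gamma(p),\qquad \mu_1=C_1^2,\qquad \mu_2=\frac{C_1^2}{2L-1},\qquad \mu(p)=\gamma(p)\mu_2 .$$

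*Proof.* See section 3.2. □

**Remark 2.2.** These constants have all the properties required in [4]. None depends on $N$ or $M$. The constants $K(p)\le p^2$ and $C(p)$ depend only on the basis. The constants $\mu_1$ and $\mu_2$ do not depend on $p$, and $\mu(p)$ is bounded if the basis is uniformly bounded.

The same $K(p)$ and $C(p)$ also satisfy [4, theorem 1.2]. Indeed, the random coefficient $Q_{k,j}^{(M)}$ studied there is $a_k^{(M)}$ for $f=e_j$, $j\le p$. It has mean $\delta_{k,j}$ and, since $r=0$, our theorem 1.2 bounds its variance by $K(p)^{M-1}C(p)^M/N^M$.

### 2.2. The constants of the original proof.

The statement of [4, theorem 2.1] leaves its constants unspecified, but its proof builds particular ones from fourth moments of the basis. For some bases they give a better rate than $2p\gamma/N$, so we examine them too.

For $k\le p$, let $\Sigma^k$ be the covariance matrix of the functions $e_1e_k,\dots,e_pe_k$:
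$$\Sigma^k_{j,l}=\int_D e_k^2e_je_l\,d\nu-\delta_{k,j}\delta_{k,l}.$$
Up to sign, its entries are the integrals which appear in [4, section 3.1]. The constant $C(p)$ used there is their largest absolute value. It equals $\tau$, because the largest absolute value in a covariance matrix is reached on the diagonal. The constant $K(p)$ used there counts the non zero terms, so we put
$$K_0=\max_{k\le p}\ \#\{(j,l):\Sigma^k_{j,l}\ne0\}\le p^2 .$$
We assume that $\tau$ is positive, which only excludes the case $p=1$, $e_1^2=1$.

**Theorem 2.3.** *Assume (ii) and $\tau>0$. Take $C(p)=\tau$, $\mu_1=C_1^2\big(\sum_{j\ge1}j^{-L}\big)^2$ and $\mu_2$ as in theorem 2.1. In each of the following cases, (3) and (4) hold for all $M\ge1$, with a constant $\mu(p)$ independent of $N$ and $M$:*

*(a) $K(p)=K_0$ and $N>K_0\tau$;*

*(b) $K(p)$ is any fixed real number larger than $K_0$, and $N\ge1$.*

*For $N\ge K_0\tau+1$, one can take $\mu(p)=\gamma(p)\mu_2$.*

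*Proof.* See section 3.3. □

Case (a) is the whole range in which convergence is deduced in [4, remark 2.2]. Its condition on $N$ cannot be replaced by (i) and (iii).

**Proposition 2.4.** *There are an orthonormal basis of bounded functions on $[0,1]$ and a function $f$ such that (i), (ii) and (iii) hold with $p=4$ and $N=8$, while $K_0=4$, $\tau=2$ and*
$$\operatorname{Var}(a_k^{(M)})=\frac M4\qquad(1\le k\le4,\ M\ge1).$$
*In this example, (3) with $K(p)=K_0$ and $C(p)=\tau$ fails for large $M$, whatever $\mu(p)$ and $\mu_1$ are.*

*Proof.* See section 3.4. □

**Remark 2.5.** The example has $a_1=\dots=a_4=0$, so that $a_k^{(M)}$ is exactly the cut-off term $T_k^{(M)}$ of [4]. It contradicts the claim of [4, section 3.3] that (i), (ii) and (iii) keep the variance of this term bounded in $M$. The induction given there bounds $E\big(\sum_jT_j^{(M-1)}Z_j\big)^2$ without accounting for the number of terms in the expanded square. The statement of Maire's theorem is nevertheless true, by theorem 2.1.

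### 2.3. Application to the Fourier, Tchebychef and Legendre bases.

2.3.1. *Values of the constants.* The Fourier basis on $[0,1]$ has $\gamma(p)\le2$. So does the Tchebychef basis $1,\sqrt2\,T_1,\sqrt2\,T_2,\dots$ for $d\nu=dx/(\pi\sqrt{1-x^2})$ on $[-1,1]$. Since $p^{M-1}4^M=4(4p)^{M-1}$, theorem 2.1 gives (3) and (4) for both bases with
$$C(p)=1,\qquad K(p)=4p,\qquad\mu_1=4C_1^2,\qquad\mu(p)=2\mu_2 .$$
This is the form used in [4, sections 2.2 and 2.4]. For the normalised Legendre polynomials on $[0,1]$, we have $\gamma(p)=2p-1$, so that $\theta\le\frac12$ as soon as $N\ge8p^2$.

2.3.2. *Order of the method.* Assume (ii) and $\gamma(p)\le2$ for all $p$. For $p\ge2$, take $N=8p$ and $M=1+\lceil(2L-1)\log_2p\rceil$. Then $\theta\le\frac12$ and $\theta^{M-1}\le p^{1-2L}$. Theorem 1.2 and the bounds (5) below give
$$\operatorname{Var}(a_k^{(M)})\le C_1^2\,p^{-2L}.$$
The total number of sample values is $n=NM=O(p\log p)$. The standard deviation of each coefficient is therefore $O((\log n/n)^L)$, which improves the order $n^{-L+\frac12+\varepsilon}$ given in [4].

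## Conclusion

Maire's theorem follows from the variance formula for a sample mean once the residual $f-f^{(M)}$ is kept in one piece. For bounded basis functions and polynomially decreasing coefficients, it holds with explicit constants and for every sample size. The rate $K_0\tau/N$ of the original proof is valid when it is smaller than one, but the corresponding bound can fail when it equals one.

## 3. Appendix

### 3.1. Proof of theorem 1.2.

For $M\ge1$ we have $\theta B_{M-1}\le B_M$, because $\theta\|r\|^2$ is at most $\|r\|^2$ if $\theta\le1$, and at most $\theta^M\|f\|^2$ otherwise. Now $u_0=\|f\|^2\le2B_0$. If $u_{M-1}\le2B_{M-1}$, then (1) and (2) give in turn
$$\operatorname{Var}(a_k^{(M)})\le\frac{2\gamma}{N}B_{M-1},\qquad u_M\le\|r\|^2+\theta B_{M-1}\le2B_M .$$
Both bounds follow by induction. □

### 3.2. Proof of theorem 2.1.

The estimates are unbiased by lemma 1.1. From (ii),
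$$\|r\|^2\le C_1^2\int_p^\infty t^{-2L}dt=\frac{\mu_2}{p^{2L-1}},\qquad \|f\|^2\le C_1^2\sum_{k\ge1}k^{-2}\le2C_1^2 .\tag{5}$$
Theorem 1.2 and $N\ge1$ then give
$$\operatorname{Var}(a_k^{(M)})\le\frac{2\gamma}{N}\Big(\frac{\mu_2}{p^{2L-1}}+2C_1^2\theta^{M-1}\Big)\le2\Big(\frac{\gamma\mu_2}{p^{2L-1}}+C_1^2\,\frac{p^{M-1}(2\gamma)^M}{N^M}\Big),$$
which is (3). Inserting (3) and (5) in (2) gives (4). □

### 3.3. Proof of theorem 2.3.

As above, (4) follows from (3). Put $\varepsilon_j=a_j^{(M)}-a_j$, so that $f-f^{(M)}=r-\sum_{j\le p}\varepsilon_je_j$. For $M\ge1$ the $\varepsilon_j$ have mean zero. When we expand the equality in (1) at step $M+1$, the terms linear in $\varepsilon$ therefore disappear, and
$$N\operatorname{Var}(a_k^{(M+1)})=\sigma^2(re_k)+\sum_{j,l\le p}\Sigma^k_{j,l}\,E(\varepsilon_j\varepsilon_l).\tag{6}$$
Let $V_M=\max_{k\le p}\operatorname{Var}(a_k^{(M)})$. The sum has at most $K_0$ non zero terms, and each is at most $\tau V_M$ by the Cauchy-Schwarz inequality. Hence
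$$NV_{M+1}\le\gamma\|r\|^2+K_0\tau V_M .$$
For the first step, the triangle inequality for $\sigma$ gives
$$\sigma(fe_k)\le\sigma(re_k)+\sum_{j\le p}|a_j|\,\sigma(e_je_k)\le\sqrt\gamma\,\|r\|+\sqrt{\mu_1\tau},$$
so that $NV_1\le2(\gamma\|r\|^2+\mu_1\tau)$. Putting $q=K_0\tau/N$ and using (5), we obtain
$$V_M\le2\Big(\frac{\gamma\mu_2}{p^{2L-1}}\cdot\frac1N\sum_{j=0}^{M-1}q^j+\mu_1\frac{K_0^{M-1}\tau^M}{N^M}\Big).\tag{7}$$

In case (a), $q<1$ and $\frac1N\sum_jq^j\le1/(N-K_0\tau)$. We can thus take $\mu(p)=\gamma\mu_2/(N_0-K_0\tau)$, where $N_0$ is the least integer larger than $K_0\tau$. If $N\ge K_0\tau+1$, we can take $\mu(p)=\gamma\mu_2$.

In case (b), the values $N>K_0\tau$ are covered by (a). For each of the finitely many other values, $q\ge1$ and the right-hand side of (7) is $O(Mq^M)$. The second term of (3) is a positive constant times $(K(p)/K_0)^Mq^M$, so it exceeds this bound for large $M$. Only finitely many pairs $(N,M)$ remain, and we cover them by increasing $\mu(p)$. □

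### 3.4. Proof of proposition 2.4.

For $y\in[0,1)$, let $t_k(y)$ be the $k$th ternary digit of $y$ minus one. Under Lebesgue measure, the $t_k$ are independent and uniform on $\{-1,0,1\}$. For $1\le k\le5$, define $e_k(x)=\sqrt3\,t_k(2x)$ if $x<\frac12$, and $e_k(x)=0$ otherwise. For $j,k,l\le5$ with $j\ne l$, independence gives
$$\int e_k^2=1,\qquad\int e_je_l=0,\qquad\int e_k^4=3,\qquad\int e_j^2e_l^2=2,\qquad\int e_k^2e_je_l=0 .$$
The Gram-Schmidt process applied to $e_1,\dots,e_5,1,x,x^2,\dots$ completes these five functions into an orthonormal basis of bounded functions.

Take $p=4$, $N=8$ and $f=r=e_5$. Each $\Sigma^k$ is twice the identity matrix, so $\tau=2$ and $K_0=4$. Hypotheses (i) and (iii) hold, and (ii) holds for any $L>1$ with $C_1=5^L$. As $\sigma^2(re_k)=2$ for $k\le4$, the equalities (1) and (6) become
$$8\operatorname{Var}(a_k^{(1)})=2,\qquad 8\operatorname{Var}(a_k^{(M+1)})=2+2\sum_{j=1}^4\operatorname{Var}(a_j^{(M)}).$$
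By induction, $\operatorname{Var}(a_k^{(M)})=M/4$. On the other hand, $K_0^{M-1}\tau^M/N^M=\frac14$, so the right-hand side of (3) does not depend on $M$. □
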